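# Tight Lower Bounds for Balancedness-Aware Regularization on Scale-Invariant Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancedness-aware regularization (BAR) was introduced by Li, Zhang and He (2024) as a cheap substitute for sharpness-aware minimization (SAM). Its version for LoRA, nBAR, tries to equalize the norms of two factors by enlarging the one with the larger gradient. We analyze this rule in the small-step limit, for any adapter rank and any smooth, strongly convex loss whose gradient at the origin has low rank. From the standard LoRA initialization in dimension $d$, SGD lowers the loss by a constant in time $\Theta(\log d)$. We prove that i) at every fixed signal-to-noise ratio, nBAR needs time $\Omega(\sqrt d)$ and raises the imbalance to $\Omega(\sqrt d)$, and both bounds are tight for Gaussian noise; and ii) with exact gradients and a constant, linear or cosine schedule, nBAR lowers the loss by only $O(1/d)$, however long it runs. The second result follows from two-sided bounds that hold for every schedule. The cause is that the larger factor acquires the larger gradient, which also makes full-batch SAM with a small radius increase the imbalance. Comparing factor norms instead restores the $O(\log d)$ time.

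## 1 Introduction

SAM (Foret et al., 2021) improves generalization at the price of a second gradient per step. Li et al. (2024) proposed to avoid this price on scale-invariant problems such as LoRA (Hu et al., 2022),

$$\min_{X\in\mathbb R^{d_1\times r},\,Y\in\mathbb R^{d_2\times r}} f(XY^\top).\tag{1}$$

They study the *balancedness* $\mathcal B=\frac12(\|X\|^2-\|Y\|^2)$, whose magnitude we call the imbalance. Gradient flow conserves $\mathcal B$. Their Theorem 2 shows that SAM with radius $\rho$ changes it according to the gradients $g_X,g_Y$ of the two factors:

$$\dot{\mathcal B}=\rho\,\frac{\|g_X\|^2-\|g_Y\|^2}{\sqrt{\|g_X\|^2+\|g_Y\|^2}}+O(\rho^2).\tag{2}$$

Since $g_X$ scales with $Y$ and $g_Y$ with $X$, one expects the larger factor to have the smaller gradient. Then (2) would contract $\mathcal B$. The algorithm nBAR copies the sign of the leading term through an explicit rescaling.

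However, contraction is proved only above a threshold that depends on the trajectory, and nBAR comes without a convergence guarantee. This raises a first question (**Q1**): *can the comparison of gradient norms be made to guarantee balance, for SAM or for some schedule of nBAR?*

Li et al. also find that noise strengthens the balancing effect of SAM. A failure with exact gradients might therefore disappear with minibatches. This raises a second question (**Q2**): *how fast does nBAR learn at a given signal-to-noise ratio (SNR)?*

We answer Q1 in the negative, and we answer Q2 up to constants whenever the SNR is bounded below. Table 1 lists the time $T$ needed to lower the loss by a small constant from a random LoRA initialization.

**Table 1.** Limiting flows with $d_1=d_2=d$ and a constant BAR coefficient $\alpha>0$.

| Method | Time $T$ | Imbalance |
|---|---|---|
| SGD | $\Theta(\log d)$ | constant |
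| nBAR, exact gradients | $\infty$ | $\Theta(e^{2\alpha t})$ |
| nBAR, Gaussian noise, $\mathrm{SNR}=\Omega(1)$ | $\Theta(\mathrm{SNR}\sqrt d)$ | $\Theta(\mathrm{SNR}\sqrt d)$ at time $T$ |
| oBAR (compares factor norms) | $O(\log d)$ | $O(e^{-2\alpha t})$ |

Our contributions are as follows.

❖ **Theory.** We give tight bounds on the progress and imbalance of nBAR. They hold for each loss in the class, so they do not rest on a specially built instance. On rank-one approximation, we also find the exact condition on the schedule under which nBAR stalls at a non-stationary point.

❖ **Algorithm design.** Li et al. derive nBAR for non-overparametrized problems, including LoRA, and a second rule, oBAR, for overparametrized ones. We show that on LoRA itself, oBAR is exponentially faster in the regime above.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $W=XY^\top$, $G=\nabla f(W)$, $g_X=GY$, $g_Y=G^\top X$, and $\|g\|^2=\|g_X\|^2+\|g_Y\|^2$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

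### 1.1 Related Work

**Balancing by SAM and by noise.** Conservation of $\mathcal B$ under gradient flow appears in Arora et al. (2018) and Du et al. (2018). The closest works to ours are Li et al. (2024) and Cao et al. (2025). The latter extends (2) to tensorized models, proves local shrinkage of norm differences, and proposes another gradient-driven rescaling. Ziyin et al. (2024) show that SGD noise has an attractive equilibrium along a fixed symmetry orbit. Our results come from the motion *across* orbits, which makes the point of equal gradient norms recede. Xu et al. (2026) show that anisotropic label noise drives SGD to sharp solutions. The effect here is present with isotropic noise or none.

**Rescaling and LoRA.** Rescaling is well known to change effective learning rates (Neyshabur et al., 2015), and their ratio matters for LoRA (Hayou et al., 2024). Zhao et al. (2022) move along symmetry orbits to accelerate training. Castin et al. (2026) relate balanced LoRA minimizers to optimal conditioning. Leroy et al. (2026) bound the speed of gradient flow on ReLU networks through the conserved imbalance. In our setting the algorithm itself produces the imbalance. We know of no earlier bound on the training time of BAR.

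**Escape from initialization.** Logarithmic escape times for unregularized gradient methods are familiar; see Stöger and Soltanolkotabi (2021) and, for LoRA, Xu et al. (2025). The SGD row of Table 1 is of this known type and serves as a baseline.

## 2 Preliminaries

### 2.1 Recap of BAR

A minibatch returns $G+N$ with $\mathbb EN=0$, and hence $\hat g_X=(G+N)Y$ and $\hat g_Y=(G+N)^\top X$. With SGD as the base optimizer, one step of BAR is

$$X\leftarrow(1+\eta\alpha_ts)X-\eta\hat g_X,\qquad Y\leftarrow(1-\eta\alpha_ts)Y-\eta\hat g_Y .$$

For nBAR, $s=1$ if $\|\hat g_X\|\ge\|\hat g_Y\|$ and $s=-1$ otherwise. For oBAR, $s=-1$ if $\|X\|\ge\|Y\|$ and $s=1$ otherwise.

Like Li et al., we study the limiting flow as $\eta\to0$:

$$\dot X=-g_X+u_tX,\qquad \dot Y=-g_Y-u_tY.\tag{3}$$

Here $u_t$ is the mean of $\alpha_ts$, with any intermediate value allowed at ties. For nBAR this reads

$$\alpha_t\big(2\,\mathbb P[\|\hat g_X\|>\|\hat g_Y\|]-1\big)\le u_t\le\alpha_t\big(2\,\mathbb P[\|\hat g_X\|\ge\|\hat g_Y\|]-1\big).\tag{4}$$

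This is the usual convention for discontinuous dynamics, and absolutely continuous solutions exist when $N$ depends continuously on $W$ (Filippov, 1988). Our results hold for *every* solution. The schedule is measurable, with $0\le\alpha_t\le\bar\alpha$.

We measure progress by $F_t=f(0)-f(W_t)$. For every $u$,

$$\dot F=\|g\|^2,\qquad \dot{\mathcal B}=u\,(\|X\|^2+\|Y\|^2).\tag{5}$$

For strongly convex $f$, it follows that $W$ and $G$ stay bounded, so solutions exist for all time.

### 2.2 Prelude on Gradient Norms

It helps to undo the accumulated rescaling. Define

$$\lambda_t=e^{-2\int_0^tu},\qquad U=\lambda^{1/2}X,\qquad V=\lambda^{-1/2}Y,$$

$$p=\|GV\|,\qquad q=\|G^\top U\|,\qquad v=\lambda p,\qquad \kappa=q/p .$$

Then $W=UV^\top$ and

$$\dot U=-\lambda GV,\qquad \dot V=-\lambda^{-1}G^\top U,\qquad \dot F=(v^2+q^2)/\lambda .\tag{6}$$

Thus $\lambda$ is the learning rate of $U$, and $v$ is its speed. Moreover, $\|g_X\|/\|g_Y\|=v/q=\lambda/\kappa$.

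**Lemma 1.** *Let $f\in C^2$ with $\mu I\preceq\nabla^2f\preceq LI$. Along (3), for almost every $t$,*

$$\dot p=-a\lambda p+\gamma q/\lambda,\qquad \dot q=-bq/\lambda+\gamma\lambda p,\tag{7}$$

*where $0\le a\le L\|V\|^2$, $\ \mu\sigma_r(U)^2\le b\le L\|U\|^2$, and $|\gamma|\le\|G\|_{\rm op}+L\|U\|\|V\|$. Consequently,*

$$\tfrac{d}{dt}(q^2-v^2)=-\tfrac2\lambda\,(bq^2-a\lambda^2v^2)-p^2\tfrac{d}{dt}\lambda^2,\tag{8}$$

*and, wherever $p>0$,*

$$\lambda\dot\kappa=\gamma(\lambda^2-\kappa^2)-(b-a\lambda^2)\kappa.\tag{9}$$

**A receding target.** nBAR pushes $\lambda$ toward $\kappa$, which would be stable if $\kappa$ stayed fixed. But the same $\gamma$ occurs in both equations of (7), so it drops out of (9) at $\lambda=\kappa$. What remains is $\dot\kappa=-(b-a\lambda^2)$, which is negative when $X$ is much larger than $Y$. In words, a large $X$ lets $Y$ be fitted quickly. This makes $g_Y$ small, and nBAR responds by enlarging $X$ again.

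### 2.3 Assumptions and Conventions

**Assumption 1.** *The loss $f$ is $C^2$ and $Y_0=0$. The eigenvalues of $\nabla^2f$, the nonzero singular values of $G_0=\nabla f(0)$, and the $r$ singular values of $X_0$ all lie in $[\mu,L]$, where $\mu>0$.*

Let $\Pi$ be the orthogonal projector onto the column space of $G_0$. The initial *overlap* is $\epsilon=\|\Pi X_0\|$, assumed positive. The *escape time* is

$$T=\inf\{t:F_t\ge\Delta\}.$$

Every result under Assumption 1 holds for each sufficiently small constant $\Delta>0$ and then for all sufficiently small $\epsilon$. Constants and thresholds depend only on $\mu,L,r,\bar\alpha,\Delta$ and the parameters fixed in the statement. They never depend on $d_1,d_2$. The goal $F\ge\Delta$ is modest, since a rank-one matrix already achieves $F\ge\mu^2/(2L)$.

**Random initialization.** Let $d_1=d_2=d$, and let $G_0$ have fixed rank $k$. Examples are matrix approximation and well-conditioned linear regression with a rank-$k$ target. If $X_0$ has independent $\mathcal N(0,\sigma^2/d)$ entries, its singular values tend to $\sigma$, and $d\epsilon^2/\sigma^2\sim\chi^2_{kr}$. So for large $d$, with probability at least $0.99$, the condition on $X_0$ holds and $\epsilon\asymp d^{-1/2}$. All statements in terms of $d$ refer to this event.

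## 3 nBAR with Exact Gradients

This section takes $N=0$. The schedule enters only through

$$I_t=\int_0^t\alpha_s\,ds,\qquad \Gamma_t=\int_0^te^{-2I_s}\,ds .$$

**Theorem 1.** (Dynamics of nBAR.) *Under Assumption 1, for every schedule and all $1\le t\le T$,*

$$\mathcal B_t\asymp e^{2I_t},\qquad c\,\epsilon^2e^{c\Gamma_t}\le F_t\le C\epsilon^2e^{C\Gamma_t}.$$

*Moreover, $\|g_X\|\ge\|g_Y\|$ for $C\le t\le T$. In particular, $\Gamma_T\asymp\log(1/\epsilon)$ whenever $T<\infty$.*

The imbalance grows at the full exponential rate at which nBAR was meant to reduce it. The theorem also covers every bounded feedback rule with $u_t(\|g_X\|-\|g_Y\|)\ge0$, by taking $\alpha_t=|u_t|$. Before escape, no such rule improves on the initial imbalance by more than a constant factor.

**Schedule of $\alpha_t$.** The choice $\alpha_t\equiv0$ is the limiting flow of SGD and gives $T\asymp\log d$. A constant $\alpha>0$ gives $\Gamma_\infty=1/(2\alpha)$, so $F_t=O(1/d)$ forever.

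Li et al. suggest linear and cosine decay. A decay of either kind from $\alpha$ to $0$ over a horizon $H$ has $I_t\ge\alpha t/2$ on $[0,H]$. Hence $\Gamma_H\le1/\alpha$, and $F_H=O(1/d)$ uniformly in $H$. The transition occurs within the family $\alpha_t=\theta/(1+t)$, where for large $d$

$$T\asymp(\log d)^{1/(1-2\theta)}\ \ (\theta<\tfrac12),\qquad T=d^{\Theta(1)}\ \ (\theta=\tfrac12),\qquad T=\infty\ \ (\theta>\tfrac12).$$

**SAM can increase the imbalance.** The inequality $\|g_X\|\ge\|g_Y\|$ also determines the sign of the leading term in (2).

**Corollary 1.** *Under Assumption 1, let $T$ be the escape time of gradient flow. Let $\mathcal B^\rho_t$ be the balancedness of the full-batch SAM flow with radius $\rho$ from the same initialization. Then*

$$\lim_{\rho\downarrow0}\ (\mathcal B_T^\rho-\mathcal B_0)/\rho\ \ge c>0 .$$

The scale of $X_0$ is arbitrary, so $\mathcal B_0$ can be as large as we like. Thus the trajectory-dependent threshold in Corollary 1 of Li et al. cannot be replaced by one that depends only on the loss.

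**Extension to arbitrary initialization.** On rank-one approximation, the test problem of Li et al., neither high dimension nor LoRA initialization is needed. Define

$$\operatorname{res}(W)=\|GW^\top\|+\|W^\top G\|,$$

which vanishes at every stationary point of (1).

**Theorem 2.** *Let $r=1$ and $f(W)=\frac12\|W-A\|^2$, where $A\ne0$ is not a multiple of a square orthogonal matrix. Let $0<\alpha_t\le\bar\alpha$ and $I_\infty=\infty$. For Lebesgue-almost every initialization, each nBAR solution that ever achieves $f(W_t)<f(0)$ satisfies $|\mathcal B_t|\asymp e^{2I_t}$ for large $t$, with constants depending on the solution. Furthermore:*

*i) if $\Gamma_\infty<\infty$, then $W_t$ converges to a matrix with $\operatorname{res}(W_\infty)>0$;*

*ii) if $\Gamma_\infty=\infty$, then $\liminf_{t\to\infty}\operatorname{res}(W_t)=0$.*

So for any constant $\alpha>0$, nBAR fails to approach the optimal loss from almost every starting point.

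## 4 nBAR with Noisy Gradients

We now allow any noise, possibly depending on $W$, such that

$$\|\mathbb E\,NN^\top\|_{\rm op}\le\nu^2,\qquad \|\mathbb E\,N^\top N\|_{\rm op}\le\nu^2.\tag{10}$$

**Theorem 3.** *Fix $D>0$ and $\underline\alpha>0$. Suppose that Assumption 1 and (10) hold, with $0<\nu\le D\epsilon$ and $\underline\alpha\le\alpha_t\le\bar\alpha$. Then nBAR satisfies*

$$F_t\le C(\epsilon+\nu t)^2\qquad(t\le T).$$

*Moreover, $T\ge c/\nu$, and $\mathcal B_T\ge c/\nu$ if $T<\infty$.*

*If $d_1=d_2=d$ and $N$ has independent $\mathcal N(0,\nu^2/d)$ entries, these bounds are attained:*

$$F_t\asymp(\epsilon+\nu t)^2\quad(1\le t\le T),\qquad T\asymp\mathcal B_T\asymp1/\nu .$$

**nBAR learns at the speed of the noise.** The rule keeps lowering the learning rate of $U$ until noise hides the difference between the two gradient norms. This happens at speed $v\asymp\nu$. The overlap, which grows exponentially under SGD, then grows only linearly.

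**Cleaner data are worse.** Consider the sample loss $\frac12\|W-A+N\|^2$ with Gaussian $N$, and set $\mathrm{SNR}=\|A\|/(\mathbb E\|N\|^2)^{1/2}=\|A\|/(\nu\sqrt d)$. Since $D$ is arbitrary, the condition $\nu\le D\epsilon$ covers every SNR bounded below by a positive constant, however small. Theorem 3 then gives $T\asymp\mathrm{SNR}\sqrt d$. In particular, $T$ grows like the square root of the batch size.

## 5 Comparing Norms Instead of Gradients

The slowdown comes from the test that nBAR uses, and it disappears when the test is changed.

**Theorem 4.** *Under Assumption 1, for every schedule and noise level, the oBAR flow satisfies $T\le C\log(1/\epsilon)$ and $|\mathcal B_t|\le\mathcal B_0e^{-2I_t}$.*

The two rules have essentially the same cost per step. In the setting of Theorem 3, oBAR escapes in time $O(\log d)$ while nBAR needs $\Omega(\sqrt d)$.

## 6 Discussions

Identity (2) is correct, but it cannot be strengthened to a general guarantee of balance for LoRA. In the regimes studied here, a rule that follows its sign increases the imbalance and delays or prevents learning. Theorems 1 and 3 quantify both effects from above and below.

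**Limitations and future directions.** Our results concern limiting flows with SGD as the base optimizer and a single adapter. They do not contradict the experiments of Li et al., which use AdamW, finite steps and small batches. Corollary 1 takes $\rho\to0$ at fixed dimension and makes no claim about the escape time of SAM at a fixed radius. Adaptive optimizers, the regime $\nu/\epsilon\to\infty$, and noisy training with a vanishing schedule remain open.

---

# Supplementary Document

Statements about derivatives hold for almost every $t$. We repeatedly use two facts about an absolutely continuous function. Its derivative vanishes almost everywhere on each level set. Also, it cannot move upward through an interval of values on which its derivative is nonpositive.

## A Common Estimates

### A.1 Proof of Lemma 1

Let $P=GV$, $R=G^\top U$ and $\mathcal H=\nabla^2f(W)$. By (6), $\dot W=-\lambda PV^\top-\lambda^{-1}UR^\top$, and $\dot G=\mathcal H\dot W$. With $J=\mathcal H[PV^\top,UR^\top]+\langle P,GR\rangle$, we obtain

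$$\tfrac12\tfrac d{dt}p^2=\langle PV^\top,\dot G\rangle-\lambda^{-1}\langle P,GR\rangle=-\lambda\,\mathcal H[PV^\top,PV^\top]-\lambda^{-1}J,$$

$$\tfrac12\tfrac d{dt}q^2=\langle UR^\top,\dot G\rangle-\lambda\langle P,GR\rangle=-\lambda^{-1}\mathcal H[UR^\top,UR^\top]-\lambda J.$$

Set $a=\mathcal H[PV^\top,PV^\top]/p^2$, $b=\mathcal H[UR^\top,UR^\top]/q^2$ and $\gamma=-J/(pq)$. This gives (7) with the stated bounds. Where $p$ or $q$ vanishes, so does its derivative almost everywhere. There we take $\gamma=0$ and any admissible value for an undefined coefficient. Equations (8) and (9) follow from (7) by differentiating $q^2-\lambda^2p^2$ and $q/p$. ∎

### A.2 Estimates for Any Rescaling Rule

Let $\ell_t=\epsilon+\int_0^tv$. By (6), $\|U-X_0\|\le\ell$ and $\|\Pi U\|\le\ell$. For a small constant $\varrho>0$, define

$$\tau=\inf\{t:\ \ell_t\max(1,\lambda_t)\ge\varrho\},\qquad \phi=e^{C_1\ell}F/\ell,\qquad C_1=4L/\mu^2 .$$

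**Lemma 2.** *Under Assumption 1, there are constants $\varrho,m,K>0$ such that, for any $|u_t|\le\bar\alpha$, the following hold on $[0,\tau]$.*

*(a) The singular values of $U$ lie in $[\mu/2,2L]$, and $\|V\|,p,q,\sqrt F\le C\ell$. Also $|\gamma|\le K$, $b\ge2m$, $a\lambda^2\le m$, and $\mathcal B\asymp1/\lambda$.*

*(b) $p\ge F/(2\ell)$, $\ F\le Cp(p+q)$, and $\dot F\ge c\min(1,\lambda)F$.*

*(c) $p\ge\phi/4$, and $\dot\phi/\phi\ge q^2/(\lambda F)$ for $t>0$.*

*(d) $\tau>1$ and $\ell_1\asymp\sqrt{F_1}\asymp\epsilon$. Moreover, $p\ge c\epsilon$ on $[1,\tau]$.*

*(e) If $\lambda\le\Lambda$ on $[1,t]$ for some $\Lambda\ge1$, then $\ell_t\le C\Lambda\sqrt{F_t}$.*

*Proof.* (a) Taking $\varrho\le\mu/2$ gives the claim on $U$, and hence $\|V\|\le2\|W\|/\mu$. By strong convexity,

$$F+\tfrac\mu2\|W\|^2\le-\langle G_0,W\rangle\le\|G_0V\|\,\|\Pi U\|.\tag{11}$$

The right side is at most $C\|W\|\ell$, and $F\ge0$. Therefore $\|W\|,\|V\|,\sqrt F\le C\ell$. Since $\|G-G_0\|\le L\|W\|$ and $\|G_0^\top U\|\le L\ell$, we get $p,q\le C\ell$ and $|\gamma|\le K$.

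Set $m=\mu^3/8$, so that $b\ge2m$. Because $\lambda\|V\|\le C\varrho$, we may choose $\varrho$ so that $a\lambda^2\le m$, $\lambda\|V\|\le\mu/4$ and $C_1\varrho\le1/2$. Then $2\lambda\mathcal B=\|U\|^2-\lambda^2\|V\|^2\asymp1$.

(b) By (11), $\|(G-G_0)V\|\le(2L/\mu)\|W\|^2\le C_1\ell\|G_0V\|$. Hence

$$p\ge(1-C_1\ell)\|G_0V\|\ge(1-C_1\ell)F/\ell,\tag{12}$$

which proves the first claim. Next, $\mu\|\Pi U\|\le\|G_0^\top U\|\le q+C\|W\|$. Together with (11) and (12), this gives $F+\frac\mu2\|W\|^2\le Cp(q+\|W\|)$. Young's inequality yields $F\le Cp(p+q)$. The last claim follows from

$$\dot F\ge\max(\lambda p^2,2pq)\ge\tfrac12\min(1,\lambda)\,p(p+q).\tag{13}$$

(c) The first claim follows from (b) and $e^{C_1\ell}<2$. Since $q_0\ge\mu\epsilon$, we have $F_t>0$ for $t>0$. Using $\dot F=vp+q^2/\lambda$ and (12),

$$\frac{\dot\phi}{\phi}=v\Big(C_1+\frac pF-\frac1\ell\Big)+\frac{q^2}{\lambda F}\ge\frac{q^2}{\lambda F}.$$

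(d) On $[0,\min(1,\tau)]$ we have $\lambda\asymp1$ and $\dot\ell\le C\ell$. So $\ell\le C\epsilon$ there, and $\tau>1$. By (7), $|\dot q|\le C\epsilon$ on $[0,1]$. Thus $q\ge\mu\epsilon/2$ on an interval of constant length, and $F_1\ge c\epsilon^2$. It follows that $\phi_1\ge c\epsilon$, and (c) gives the bound on $p$.

(e) The right side of (13) equals $v(p+q)/(2\max(1,\lambda))$, which is at least $c\,v\sqrt F/\Lambda$ by (b). So $\frac d{dt}\sqrt F\ge c\dot\ell/\Lambda$. Integrate from time $1$ and use (d). ∎

We will use (e) in the following way. If $\lambda$ is bounded by a constant on $[0,\tau]$, then either $\tau=\infty$ or $F_\tau\ge c$. These constants do not involve $\Delta$, so $T\le\tau$ when $\Delta$ is small.

### A.3 Reaching the Target

All hitting times below are capped at $\tau$.

**Lemma 3.** *Let $0\le\beta\le m/(6K)$ and $1\le t_1<\tau$, with $\lambda_{t_1}\le C$ and $\ell_{t_1}\le C\epsilon$. Suppose that, after $t_1$, $\dot\lambda\ge0$ whenever $\kappa>\lambda+\beta$. Let $t_2\ge t_1$ be the first time at which $\kappa\le\lambda+\beta$. Then $\lambda\le C$ and $\ell\le C\epsilon$ on $[t_1,t_2]$, and $\kappa\le\lambda+\beta$ on $[t_2,\tau]$.*

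*Proof.* On $[t_1,t_2)$ we have $q>v$ and $\dot\lambda\ge0$. By (8), Lemma 2(a,d), and $v^2/\lambda=p\dot\ell$,

$$\tfrac d{dt}(q^2-v^2)\le-c\epsilon\,\dot\ell-c\epsilon^2\tfrac d{dt}\lambda^2 .$$

The quantity $q^2-v^2$ is nonnegative there and starts below $C\epsilon^2$. Integration gives both bounds. In particular, a finite $t_2$ is smaller than $\tau$.

Whenever $\beta<\kappa-\lambda<m/(2K)$, equation (9) gives $\lambda\dot\kappa\le\kappa\,(2K(\kappa-\lambda)-m)\le0$, while $\dot\lambda\ge0$. So $\kappa-\lambda$ cannot rise above $\beta$ after $t_2$. ∎

## B Proofs for Exact Gradients

### B.1 Proof of Theorem 1

By (4), $u=\alpha_t$ when $\lambda>\kappa$, and $u=-\alpha_t$ when $\lambda<\kappa$. Apply Lemma 3 with $\beta=0$ and $t_1=1$. On $[1,t_2]$ we have $\dot\ell=\lambda p\ge c\epsilon$ and $\ell\le C\epsilon$, so $t_2\le C$. From then on $\kappa\le\lambda$, that is, $\|g_X\|\ge\|g_Y\|$.

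Consider $t\in[t_2,\tau]$. Where $\kappa<\lambda$, we have $\dot\lambda=-2\alpha_t\lambda$. Almost everywhere on $\{\kappa=\lambda\}$, equation (9) gives $\dot\lambda=\dot\kappa\le-m$. In both cases,

$$\tfrac d{dt}\big(\log\lambda+2\bar\alpha\lambda/m\big)\le-2\alpha_t .$$

Hence $\lambda_t\le Ce^{-2I_t}$ on $[0,\tau]$. Also $\lambda_t\ge e^{-2I_t}$, because $u_t\le\alpha_t$. Lemma 2 now gives $T\le\tau$ and $\mathcal B_t\asymp e^{2I_t}$. Integrating $\dot F\ge ce^{-2I_t}F$ from time $1$ gives the lower bound on $F_t$.

For the upper bound, (7) and (9) imply that after $t_2$,

$$\dot p/p\le K\kappa/\lambda,\qquad \dot\kappa\le K\lambda-m\kappa/\lambda.\tag{14}$$

So $\frac d{dt}(\log p+K\kappa/m)\le K^2\lambda/m$, and $p_t\le C\epsilon e^{C\Gamma_t}$. Finally, $F\le Cp^2(1+\kappa)\le Cp^2$. Before $t_2$, we have $F\le C\ell^2\le C\epsilon^2$. ∎

### B.2 Proof of Corollary 1

The SAM flow has velocity $-(\tilde g_X,\tilde g_Y)$, the negative gradient at $(\tilde X,\tilde Y)=(X,Y)+\rho(g_X,g_Y)/\|g\|$. Scale invariance gives $\langle\tilde X,\tilde g_X\rangle=\langle\tilde Y,\tilde g_Y\rangle$. As in Li et al. (2024), it follows that

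$$\dot{\mathcal B}^\rho=\rho\,\big(\langle g_X,\tilde g_X\rangle-\langle g_Y,\tilde g_Y\rangle\big)/\|g\| .$$

Along gradient flow, $g$ never vanishes, because (7) is linear and $q_0>0$. By Grönwall's inequality, the SAM path therefore converges to the gradient flow path uniformly on $[0,T]$. The limit in the statement equals

$$\int_0^T\frac{p^2-q^2}{\sqrt{p^2+q^2}}\,dt,$$

evaluated along gradient flow, where $\lambda\equiv1$.

After time $t_2\le C$ we have $\kappa\le1$ and $\dot\kappa\le K(1-\kappa^2)-m\kappa$. The last expression is at most $-m/2$ for $\kappa\in[1-c,1]$. So $\kappa\le1-c$ from some time $t_3\le C$ on. The integral over $[0,t_3]$ is at least $-C\epsilon$. The rest is at least $c(\ell_T-\ell_{t_3})\ge c\sqrt\Delta-C\epsilon$. ∎

### B.3 Proof of Theorem 2

Write $x,y$ for the factors, $S=\|x\|^2+\|y\|^2$, and $Q=\|g_x\|^2-\|g_y\|^2=\lambda p^2-q^2/\lambda$. In Lemma 1 we now have $a=\|V\|^2$ and $b=\|U\|^2$. Hence $\frac12\dot Q=\|x\|^2\|g_y\|^2-\|y\|^2\|g_x\|^2-u\|g\|^2$, and

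$$\dot{\mathcal B}=uS,\qquad \dot Q=2(\mathcal B-u)\|g\|^2-SQ.\tag{15}$$

Where $Q\ne0$, the rule is $u=\alpha_t\operatorname{sgn}Q$.

**The null set.** On $\{\mathcal B=0\}$, direct expansion gives $Q=\|Ay\|^2-\|A^\top x\|^2$. This function is analytic and even in each of $x,y$. By the assumption on $A$, it vanishes identically on no component of the product of unit spheres. So the cone $\mathcal Z=\{\mathcal B=Q=0\}$ has dimension at most $d_1+d_2-2$.

Consider the two systems (3) with $u=\alpha_t$ and with $u=-\alpha_t$. For each, the map sending $(t,z)$ to the initial point of the orbit through $z$ at time $t$ is locally Lipschitz on its domain. Hence the initial points whose orbits meet $\mathcal Z$ form a null set. We exclude these points and the null set $\{\mathcal BQ=0\}$. Then $g\ne0$ initially, and so for all time by (7).

**Entering an invariant region.** While $\mathcal BQ<0$, the solution follows one of these two systems, and $\frac d{dt}|\mathcal B|=-\alpha_tS$. Once $F>0$, the quantity $S\ge2\|W\|\ge2F/\|A\|$ is bounded below. Since $I_\infty=\infty$, an initial phase with $\mathcal BQ<0$ must end. It ends with exactly one of $\mathcal B,Q$ equal to zero. If that one is $\mathcal B$, then $\mathcal B$ immediately takes the sign of $Q$. After swapping the factors if necessary, we therefore reach $\mathcal B>0$, $Q\ge0$.

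While $\mathcal B>0$, equation (15) gives $\dot Q>0$ wherever $Q<0$, so $Q$ stays nonnegative. We have $u=\alpha_t$ on $\{Q>0\}$, and $u=\mathcal B$ almost everywhere on $\{Q=0\}$. Thus $\mathcal B$ increases forever. Since $S\ge2\mathcal B$,

$$\tfrac d{dt}\big(\log\mathcal B-\bar\alpha/\mathcal B\big)\ge2u\,(1+\bar\alpha/\mathcal B)\ge2\alpha_t .$$

Conversely, $S=2(\mathcal B^2+\|W\|^2)^{1/2}\le2(\mathcal B+C)$, so $\dot{\mathcal B}\le2\alpha_t(\mathcal B+C)$. Therefore $\mathcal B\asymp S\asymp e^{2I_t}$.

**Proof of i).** Once $\mathcal B>\bar\alpha$, we have $u=\alpha_t$. So $\lambda\asymp e^{-2I_t}$ is integrable and tends to zero. Also $\|U\|\asymp1$, and $\|V\|=\|W\|/\|U\|$ is bounded. From $Q\ge0$ and $g\ne0$ we get $p>0$ and $\kappa\le\lambda$.

For large $t$, it follows that $b-a\lambda^2\ge m$ and $|\gamma|\le K$ for some $m,K>0$. So (14) holds, and $\int^\infty\kappa/\lambda<\infty$. By (7), $|\dot p/p|\le a\lambda+K\kappa/\lambda$ is integrable, and hence $p\to p_\infty>0$. The speeds $\|\dot U\|=\lambda p$ and $\|\dot V\|=p\kappa/\lambda$ are integrable too. Thus $U$ and $V$ converge, and $\operatorname{res}(W_\infty)\ge\|U_\infty\|p_\infty>0$.

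**Proof of ii).** We have $\operatorname{res}(W)=\|x\|\|g_x\|+\|y\|\|g_y\|\le\sqrt S\,\|g\|$. By (5), $\int^\infty\operatorname{res}(W_t)^2e^{-2I_t}\,dt<\infty$. The claim follows from $\Gamma_\infty=\infty$. ∎

## C Proofs for Noisy Gradients

### C.1 Proof of Theorem 3: General Noise

The test in (4) compares $\lambda\|GV+NV\|$ with $\|G^\top U+N^\top U\|$. On $[0,\tau]$, (10) and Lemma 2(a) give

$$\mathbb E\big[\lambda\|NV\|+\|N^\top U\|\big]\le\nu\,(\lambda\|V\|+\|U\|)\le\delta/4,$$

where $\delta$ is a fixed constant multiple of $\nu$. By Markov's inequality, the test agrees with the noiseless one with probability at least $3/4$ whenever $|v-q|\ge\delta$. Therefore

$$v-q\ge\delta\ \Rightarrow\ \dot\lambda\le-\underline\alpha\lambda,\qquad q-v\ge\delta\ \Rightarrow\ \dot\lambda\ge0.\tag{16}$$

Fix the constants

$$\omega=\max\Big(2,\frac{2K}{\underline\alpha}\Big),\qquad \beta=\min\Big(\frac m{6K},\frac m{K\omega+\underline\alpha}\Big).$$

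We split $[1,\tau]$ into four stages, and show that $\lambda\le C$ and $\ell\le C\epsilon$ during the first three. None of these three can then end at a finite $\tau$. If one lasts forever, then $F\le C\epsilon^2$ for all time, and the claims hold with $T=\infty$.

**Stage 1: the gradient rises above the noise.** Let $t_1\ge1$ be the first time with $\phi\ge4\delta/\beta$. If $t_1=1$, Lemma 2(d) gives the required bounds. Otherwise $\phi\le C\epsilon$ on $[1,t_1]$, because $\nu\le D\epsilon$. Lemma 2(c,d) then gives

$$\int_1^{t_1}\frac{q^2}{\lambda F}\,dt\le C.\tag{17}$$

Since $p\ge c\epsilon$, there is a constant $\Lambda_0\ge e^{2\bar\alpha}$ such that $\lambda\ge\Lambda_0$ implies $v\ge2\delta$. Let $E$ be the set of times in $[1,t_1]$ with $\lambda\ge\Lambda_0$ and $\dot\lambda>0$. On $E$, (16) forces $q>v-\delta\ge v/2$. Hence $q^2/\lambda\ge\dot F/5\ge cF$ by Lemma 2(b), and (17) shows that $E$ has measure at most $C$.

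The function $\log\max(\lambda,\Lambda_0)$ increases only on $E$, at rate at most $2\bar\alpha$. So $\lambda\le C$. Lemma 2(e) gives $\ell^2\le CF\le C\phi\ell$, and thus $\ell\le C\epsilon$.

As $\phi$ is nondecreasing, $p\ge\delta/\beta$ on $[t_1,\tau]$. Since $v-q=p(\lambda-\kappa)$, the two cases of (16) now apply when $\lambda-\kappa\ge\beta$ and when $\kappa-\lambda\ge\beta$, respectively.

**Stage 2: $\lambda$ reaches its target.** Lemma 3 gives a time $t_2$ up to which $\lambda\le C$ and $\ell\le C\epsilon$, and after which $\kappa\le\lambda+\beta$.

**Stage 3: the target recedes.** Let $\Psi=\max(\lambda,\kappa+\beta)$, so that $\Psi_{t_2}\le C$. Consider a time after $t_2$ with $\Psi>2\beta$.

- If $\lambda\ge\kappa+\beta$, then $\dot\Psi=\dot\lambda\le-2\beta\underline\alpha$.
- Otherwise $|\lambda-\kappa|\le\beta<\kappa$, so $\lambda\le2\kappa$. By (9), $\lambda\dot\kappa\le(3K\beta-m)\kappa\le-m\kappa/2$. Hence $\dot\Psi=\dot\kappa\le-m/4$.

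Thus $\lambda\le\Psi\le C$ on $[t_2,\tau]$, and $\lambda\le2\beta$ from some time $t_3\le t_2+C$ on. Since $\dot\ell=\lambda p\le C\ell$, we get $\ell_{t_3}\le C\epsilon$.

**Stage 4: the speed falls to the noise level.** Let $M=\max(v,\omega q)$, so that $M_{t_3}\le C\epsilon$. Consider a time after $t_3$ with $M>2\delta$.

- If $v\ge\omega q$, then $v-q\ge v/2>\delta$. By (7) and (16), $\dot v\le-\underline\alpha v+Kq\le-\underline\alpha v/2$.
- Otherwise, (7) gives $\dot q\le-(m/\beta-K\omega)\,q\le-\underline\alpha q$.

In both cases $\dot M\le-\underline\alpha M/2$. Therefore, on $[t_3,\tau]$,

$$v_t\le2\delta+C\epsilon e^{-\underline\alpha(t-t_3)/2},\qquad \ell_t\le C\epsilon+2\delta(t-t_3).\tag{18}$$

**Conclusion.** We have shown $\lambda\le C$ on $[0,\tau]$, so $T\le\tau$. By Lemma 2(a), $F_t\le C\ell_t^2\le C(\epsilon+\nu t)^2$.

If $T<\infty$, then $\ell_T\ge c\sqrt\Delta$, and (18) gives $T-t_3\ge c/\nu$. Hence $v_T\le2\delta+C\epsilon e^{-c/\nu}\le C\nu$. On the other hand, $p_T\ge\Delta/(2\varrho)$ by Lemma 2(b). So $\lambda_T\le C\nu$ and $\mathcal B_T\ge c/\nu$. ∎

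### C.2 Proof of Theorem 3: Gaussian Noise

We use Anderson's inequality (Anderson, 1955): for a centered Gaussian vector $Z$, any vector $z$ and any $h>0$, we have $\mathbb P[\|z+Z\|\le h]\le\mathbb P[\|Z\|\le h]$.

On $[0,\tau]$, the first column of $U$ has norm at least $\mu/2$. Applying the inequality to the first column of $G^\top U+N^\top U$, and then a Chernoff bound, gives

$$\mathbb P\big[\|G^\top U+N^\top U\|\le\mu\nu/16\big]\le\mathbb P[\chi_d^2\le d/64]\le(e/64)^{d/2}<\tfrac14 .$$

Also $\mathbb E[\lambda\|GV+NV\|]\le\lambda(p+\nu\|V\|)\le C\lambda\ell$. By Markov's inequality, there is a constant $c_2>0$ such that $\lambda\ell\le c_2\nu$ implies $\mathbb P[\lambda\|GV+NV\|\ge\mu\nu/16]\le1/4$. In that case (4) gives $u\le0$, so $\lambda\ell$ is nondecreasing. Hence

$$\lambda\ell\ge\min(\epsilon,c_2\nu)\ge c\nu\quad\text{on }[0,\tau].$$

Since $\lambda\le C$, Lemma 2(b,e) yields $\dot F\ge c\lambda F\ge c\nu F/\ell\ge c\nu\sqrt F$ on $[1,\tau]$. With $\sqrt{F_1}\ge c\epsilon$ and $\nu\le D\epsilon$, this gives $\sqrt{F_t}\ge c(\epsilon+\nu t)$, and so $T\le C/\nu$. Finally, $\mathcal B_T\le C/\lambda_T\le C\ell_T/\nu\le C/\nu$. ∎

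## D Proof of Theorem 4

For oBAR, $u=-\alpha_t\operatorname{sgn}\mathcal B$ wherever $\mathcal B\ne0$. By (5), $\frac d{dt}|\mathcal B|\le-2\alpha_t|\mathcal B|$, which proves the bound on $\mathcal B_t$.

Let $n^2=\|X\|^2+\|Y\|^2$ and $z_t=\int_0^t\|g\|$. Since $u\mathcal B\le0$, we have $\dot n\le\|g\|$. The rescaling does not change $\|X\|\|Y\|$, so $\frac d{dt}(\|X\|\|Y\|)\le n\|g\|$. As $Y_0=0$, there is a constant $\varrho'>0$ such that $z_t\le\varrho'$ implies $n\le C$ and $L^2\|X\|\|Y\|\le\mu^2/4$.

Inequality (11) holds for any factorization of $W$. So while $z_t\le\varrho'$,

$$\begin{aligned}F+\tfrac\mu2\|W\|^2&\le\mu^{-1}\|G_0Y\|\,\|G_0^\top X\|\\&\le\mu^{-1}\big(\|g\|+L\|W\|\|Y\|\big)\big(\|g\|+L\|W\|\|X\|\big)\\&\le\mu^{-1}\|g\|^2+C\|g\|\|W\|+\tfrac\mu4\|W\|^2 .\end{aligned}$$

Young's inequality gives $F\le C\|g\|^2=C\dot F$. It follows that $\frac d{dt}\sqrt F\ge c\|g\|$, so $\sqrt{F_t}\ge cz_t$. For small $\Delta$, the condition $z_t\le\varrho'$ therefore holds up to time $T$. Since $F_1\ge c\epsilon^2$ by Lemma 2(d), we get $F_t\ge c\epsilon^2e^{ct}$ on $[1,T]$. Hence $T\le C\log(1/\epsilon)$. ∎
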